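# Volume asymptotics for sparse boolean quadric polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Skipper used volume to compare the boolean quadric polytope $\mathscr P(G)\subset\mathbb R^d$ with its standard relaxation on stars, paths and cycles. We treat graphs with no such structure. We (i) determine $\operatorname{vol}(\mathscr P(G))^{1/d}$ up to an absolute constant factor for every graph, (ii) determine it up to a factor $1+o(1)$, as a spin-glass ground-state energy, whenever the average degree $\Delta$ tends to infinity, the maximum degree is $O(\Delta)$ and the codegrees are $o(\Delta)$, and (iii) evaluate the answer on expanders. For the random graph $G(n,p)$, throughout the range $1/n\ll p\ll1$, it is asymptotic to $\mathsf P_*\sqrt{\pi\mathrm e/(2np)}$, where $\mathsf P_*\approx0.763$ is Parisi's constant. On these graphs the semidefinite relaxation is too large by the limiting factor $1/\mathsf P_*$. The standard relaxation, even with all odd-cycle inequalities, is too large by a factor of order $\sqrt{np}$.

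*Keywords:* volume, boolean quadric polytope, cut polytope, elliptope, mean width, spin glass

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges. Put $d:=n+m$ and $\Delta:=2m/n$. The *boolean quadric polytope* $\mathscr P(G)\subset\mathbb R^d$ is the convex hull of the points $(x,y)$ with $x\in\{0,1\}^V$ and $y_{uv}=x_ux_v$ for $uv\in E$. Its standard relaxation $\mathscr Q(G)$ consists of the points of $[0,1]^d$ with
$$x_u+x_v-1\le y_{uv}\le\min\{x_u,x_v\}\qquad(uv\in E).$$
We also consider two tightenings of $\mathscr Q(G)$. The polytope $\mathscr R(G)$ imposes all odd-cycle inequalities of Padberg [16]. The *semidefinite relaxation* $\mathscr S(G)$ requires that $y$ extend to a symmetric matrix $Y$ with diagonal $x$ and $Y\succeq xx'$.

These bodies have familiar counterparts for the max-cut problem (see [7]). For $\sigma\in\{\pm1\}^V$, write $\hat\sigma:=(\sigma_u\sigma_v)_{uv\in E}$. The *cut polytope* $\mathscr C(G)$ is the convex hull of the vectors $\hat\sigma$. The *elliptope* $\mathscr E(G)$ is the projection to $\mathbb R^E$ of the positive semidefinite matrices with unit diagonal.

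Lee and Morris [12] proposed comparing relaxations through the *volume root*
$$\operatorname{vr}(\mathscr X):=\operatorname{vol}(\mathscr X)^{1/d}.$$
Ko, Lee and Steingrímsson [10] computed $\operatorname{vol}(\mathscr Q(K_n))$. Lee and Skipper [13] turned to sparse graphs. They found $\operatorname{vol}(\mathscr P(G))$ for stars, paths and cycles, and raised the question of how close $\mathscr Q(G)$ is to $\mathscr P(G)$ when $G$ is sparse. Recently, Lee [11] gave a polynomial-time algorithm for $\operatorname{vol}(\mathscr P(G))$ on series-parallel graphs. Avis, Devroye and Deza [1] found the volume root of $\mathscr C(K_n)$ within a factor $\pi/2$. For objective values, worst-case gaps of order $\sqrt n$ between $\mathscr Q$ and $\mathscr P$ appear in [2]. We know of no earlier estimate of $\operatorname{vr}(\mathscr P(G))$ that has the right order for general graphs.

For $e=uv$, let $\mu_e:=\min\{\deg u,\deg v\}$, and define
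$$D(G):=\Big(\prod_{e\in E}\mu_e\Big)^{1/d}.$$
We show that $\operatorname{vr}(\mathscr P(G))\sqrt{D(G)}$ lies between $1/13$ and $7/2$ for every graph. Our main result, Theorem 15, gives the exact asymptotic value of $\operatorname{vr}(\mathscr P(G))$ on locally sparse graphs. On expanders with small codegrees, we obtain
$$\operatorname{vr}(\mathscr P(G))\sim\mathsf P_*\sqrt{\frac{\pi\mathrm e}{2D(G)}},\qquad \operatorname{vr}(\mathscr S(G))\sim\sqrt{\frac{\pi\mathrm e}{2D(G)}},\qquad \operatorname{vr}(\mathscr Q(G))\to\frac12 .$$
Here, for independent standard normal $g_{uv}$,
$$\mathsf P_*:=\lim_{n\to\infty}n^{-3/2}\,\mathbb E\max_\sigma\sum_{u<v}g_{uv}\sigma_u\sigma_v\approx0.7632$$
is the ground-state energy of the Sherrington–Kirkpatrick model. The limit exists by [9] and is given by Parisi's formula [19].

Dembo, Montanari and Sen [6] found $\mathsf P_*$ in the maximum cut of a sparse random graph, and Montanari and Sen [15] found the corresponding semidefinite value. Such results concern one linear objective at a time, and for volume they lead only to upper bounds. For a lower bound, we must show that a random point is close to the polytope, although the separating objective may depend on the point. Theorem 12 deals with this dependence.

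We begin by removing the vertex variables, using a weak form of the Rogers–Shephard inequality.

**Lemma 1.** *Let $K\subset\mathbb R^a\times\mathbb R^b$ be a convex body containing $A\times\{0\}$, and let $B$ be its projection to $\mathbb R^b$. Then*
$$\operatorname{vol}(K)\ge\Big(\frac a{a+b}\Big)^a\Big(\frac b{a+b}\Big)^b\operatorname{vol}(A)\operatorname{vol}(B).$$

*Proof.* Let $\varepsilon:=b/(a+b)$. By convexity, the fiber of $K$ over each point of $\varepsilon B$ contains a translate of $(1-\varepsilon)A$. ∎

The factor in Lemma 1 is at least $2^{-a-b}$, and it is $\mathrm e^{-o(a)}$ if $b=o(a)$.

**Corollary 2.** *Let $(\mathscr X,\mathscr X_0)$ be $(\mathscr P(G),\mathscr C(G))$, $(\mathscr S(G),\mathscr E(G))$ or $(\mathscr Q(G),[-1,1]^E)$. Then*
$$(m/d)^m(n/d)^n\le4^m\operatorname{vol}(\mathscr X)/\operatorname{vol}(\mathscr X_0)\le1 .$$

*Proof.* The coordinates $x_v-\frac12$ and $z_{uv}:=1-2x_u-2x_v+4y_{uv}$ multiply volume by $4^m$. A binary point has $z=\hat\sigma$ with $\sigma=2x-\mathbf 1$. In each case $\mathscr X$ projects onto a unit cube in $x$ and onto $\mathscr X_0$ in $z$. It is invariant under $(x,z)\mapsto(\mathbf 1-x,z)$, so its slice at $x=\frac12\mathbf 1$ is also $\mathscr X_0$. The projections give the upper bound, and Lemma 1 gives the lower bound. ∎

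In §2, we treat arbitrary graphs. In §3, we prove the inequality for dependent objectives, and in §4 we turn it into a volume formula. In §5, we evaluate the formula on expanders and random graphs. In §6, we list some remaining questions.

We write $a\cdot b$ for the inner product, $a\circ b$ for the entrywise product, and $|a|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The neighborhood of $v$ is $N(v)$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. The letters $g$ and $\xi$ denote independent standard Gaussian vectors. We use basic Gaussian tools freely (see [3, 20]).

## 2. Arbitrary graphs

**Lemma 3** (Urysohn). *Every convex body $K\subset\mathbb R^m$ satisfies*
$$\operatorname{vol}(K)^{1/m}\le\frac{\sqrt{2\pi\mathrm e}}m\,\mathbb E\max_{z\in K}g\cdot z .$$

*Proof.* Urysohn's inequality states that $(\operatorname{vol}(K)/\omega_m)^{1/m}\le\mathbb E\max_{z\in K}g\cdot z\,/\,\mathbb E|g|$. Use $\omega_m\le(2\pi\mathrm e/m)^{m/2}(\pi m)^{-1/2}$ and $\mathbb E|g|\ge m/\sqrt{m+1}$. ∎

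The signs of two standard normals with correlation $r$ have correlation $\frac2\pi\arcsin r$. Applied entrywise, this function therefore maps $\mathscr E(G)$ into $\mathscr C(G)$. Its derivative is at least $2/\pi$, so, as observed for $K_n$ in [1],
$$(2/\pi)^m\operatorname{vol}(\mathscr E(G))\le\operatorname{vol}(\mathscr C(G))\le\operatorname{vol}(\mathscr E(G)).\tag{1}$$
The next construction adapts to graphs the "onion" method [8] for sampling correlation matrices.

**Lemma 4.** *Order the vertices, let $k_v$ be the number of earlier neighbors of $v$, and choose $0<r_v\le r<1$ for each $v$ with $k_v\ge1$. There is a random vector $Z\in\mathscr C(G)$ whose density is at most the reciprocal of*
$$(2/\pi)^m(1-r^2)^{m/2}\prod_v\omega_{k_v}r_v^{k_v},$$
*and which satisfies $\mathbb E|Z|^2\le\big(\frac{2\arcsin r}{\pi r}\big)^2\sum_vr_v^2$. The product and sum run over $v$ with $k_v\ge1$.*

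*Proof.* We build the covariance matrix of jointly Gaussian variables $X_v$ of variance one, in the given order. Let $N$ be the set of earlier neighbors of $v$, and let $\Sigma$ be the covariance matrix of $X_N$. Choose $a$ uniformly in the ellipsoid $\{a\in\mathbb R^N:a'\Sigma^{-1}a\le r_v^2\}$. Let $X_v$ be $a'\Sigma^{-1}X_N$ plus an independent centered normal of variance $1-a'\Sigma^{-1}a$. Then $a$ lists the covariances between $X_v$ and $X_N$.

Each variable has conditional variance at least $1-r^2$ given all earlier ones. Hence $\det\Sigma\ge(1-r^2)^{k_v}$, and the ellipsoid has volume at least $(1-r^2)^{k_v/2}\omega_{k_v}r_v^{k_v}$. Also $\|a\|_\infty\le r$ and $\mathbb E|a|^2=r_v^2k_v/(k_v+2)$. Multiply the conditional densities, and apply $\frac2\pi\arcsin$ to all edge covariances. ∎

**Lemma 5.** *Let $G'=(V,E')$ be a subgraph of $G$ with $m'\ge1$ edges. With $\mu_e$ computed in $G$,*
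$$(2/\pi)^{m'}\le\operatorname{vol}(\mathscr C(G'))\prod_{e\in E'}\sqrt{\mu_e}\le\big(14\sqrt{m/m'}\big)^{m'}.$$

*Proof.* Apply Lemma 4 to $G'$ with $r_v=r=1/\sqrt2$, ordering the vertices by nonincreasing degree in $G$. Since $\omega_k\ge(2/\sqrt k)^k$, the volume is at least $(2/\pi)^{m'}\prod_vk_v^{-k_v/2}$. Each edge $e$ from $v$ to an earlier vertex has $\mu_e=\deg v\ge k_v$. This proves the lower bound.

Let $m_j$ count the edges of $E'$ with $2^j\le\mu_e<2^{j+1}$, and let $n_j$ count the vertices of $G$ of degree at least $2^j$. Then $\sum_{j\ge0}2^jn_j\le4m$. The projection of $\mathscr C(G')$ to these $m_j$ edges has at most $2^{n_j}$ vertices, each of norm $\sqrt{m_j}$. The expected maximum in Lemma 3 is thus at most $\sqrt{2m_jn_j\log2}$, and the projection has volume at most $(24n_j/m_j)^{m_j/2}$. By the weighted arithmetic-geometric mean inequality,
$$\operatorname{vol}(\mathscr C(G'))^2\prod_{e\in E'}\mu_e\le\prod_{j:\,m_j>0}\Big(\frac{48\cdot2^jn_j}{m_j}\Big)^{m_j}\le\Big(\frac{192\,m}{m'}\Big)^{m'}.\qquad∎$$

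Lemma 5 with $G'=G$ and Corollary 2 give our first theorem.

**Theorem 6.** *For every graph $G$,*
$$\frac1{13}\le\operatorname{vr}(\mathscr P(G))\sqrt{D(G)}\le\frac72 .$$

**Corollary 7.** *For every graph $G$ and $\mathscr X\in\{\mathscr Q,\mathscr R\}$,*
$$\frac{\sqrt{D(G)}}{42}\le\frac{\operatorname{vr}(\mathscr X(G))}{\operatorname{vr}(\mathscr P(G))}\le13\sqrt{D(G)},\qquad\text{while}\qquad\frac{\operatorname{vr}(\mathscr S(G))}{\operatorname{vr}(\mathscr P(G))}\le\pi .$$

*Proof.* An odd-cycle inequality of a cycle $C$ has the form $\sum_{e\in C}\pm z_e\le|C|-2$. So the slice of $\mathscr R(G)$ at $x=\frac12\mathbf 1$ contains $[-\frac13,\frac13]^E$. By Lemma 1, $1/12\le\operatorname{vr}(\mathscr R(G))\le\operatorname{vr}(\mathscr Q(G))\le1$, and Theorem 6 applies. The last claim follows from (1) and Corollary 2. ∎

Thus $\mathscr Q(G)$ stays within a bounded factor of $\mathscr P(G)$ exactly when $D(G)$ stays bounded, whatever the girth. This puts a limit on the observation in [13] that long cycles matter little. By [11, Theorem 8.1], the inequalities of a cycle of length $\ell$ remove at most the fraction $2^{\ell-1}/\ell!$ of $\mathscr Q(G)$. A $\Delta$-regular graph has at most $n\Delta^\ell$ such cycles. So if $\Delta$ is fixed and the girth has order $\log n$, all odd-cycle inequalities together remove a vanishing fraction of $\mathscr Q(G)$. Nevertheless, for large $\Delta$, the fraction occupied by $\mathscr P(G)$ is exponentially small in $d$.

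## 3. Spin glasses

The *codegree* of two distinct vertices is their number of common neighbors. We call a sequence of graphs *locally sparse* if $\Delta\to\infty$, the maximum degree $\Delta_{\max}$ is $O(\Delta)$, and the maximum codegree is $o(\Delta)$. In §§3–4, $G$ runs through such a sequence.

Put
$$K:=\sqrt\Delta\,\mathscr C(G),\qquad h(X):=\max_{z\in K}X\cdot z,\qquad\Gamma(w):=\mathbb E\,h(w\circ g).$$
Then $\Gamma$ is a norm on $\mathbb R^E$. The usual bound on a maximum of $2^n$ normals gives $\Gamma(w)\le2m\|w\|_\infty$. For $\beta\ge1$, define the convex function
$$F(X):=\frac\Delta\beta\log\sum_\sigma\exp\Big(\frac\beta{\sqrt\Delta}X\cdot\hat\sigma\Big).$$
The *Gibbs measure* of $X$ gives each $\sigma$ a probability proportional to its term in this sum. We write $\langle\cdot\rangle_X$ for the average over independent samples from it. We have
$$h\le F\le h+\frac{2m}\beta,\qquad\nabla F=\sqrt\Delta\,\langle\hat\sigma\rangle\in K,\qquad\partial_e\partial_fF=\beta\big(\langle\hat\sigma_e\hat\sigma_f\rangle-\langle\hat\sigma_e\rangle\langle\hat\sigma_f\rangle\big).\tag{2}$$

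Fix constants $M\ge1$, $\beta\ge1$ and $t\in(0,1)$, on which implicit constants may depend. Let $w\in[-M,M]^E$. We add a little independent noise to $w\circ g$, with amplitudes chosen by the usual variational method for finding a smooth point of a convex function. Let
$$\Phi(\alpha):=\mathbb E\,F(w\circ g+\alpha\circ\xi),$$
and fix a maximizer $\alpha\in\mathbb R^E$ of $\Phi(\alpha)-\beta|\alpha-t\mathbf 1|^2$. One exists because $\Phi$ grows at most linearly. Define
$$X:=w\circ g+\alpha\circ\xi,\qquad Y_e:=\mathbb E\big[\langle\hat\sigma_e\rangle_X^2\mid g\big],\qquad\bar Y:=\mathbb EY.$$
Gaussian integration by parts gives
$$\mathbb E[\xi_e\,\partial_eF(X)\mid g]=\beta\alpha_e(1-Y_e),\qquad\mathbb E[g_e\,\partial_eF(X)]=\beta w_e(1-\bar Y_e).\tag{3}$$
Stationarity therefore gives $\alpha_e=2t/(1+\bar Y_e)\in[t,2t]$, and maximality gives
$$\Phi(\alpha+k)\le\Phi(\alpha)+\beta\,(\alpha\circ(\mathbf 1-\bar Y))\cdot k+\beta|k|^2\qquad(k\in\mathbb R^E).\tag{4}$$

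Let $\sigma$ be a sample from the Gibbs measure of $X$, and let $\pi_g$ be its law given $g$ alone. We first show that two samples from $\pi_g$ are nearly orthogonal. This phenomenon is called disorder chaos (see [4, 5] for complete graphs). Our proof adapts Chatterjee's [4], which combines a Hermite expansion with an interpolation due to Latała (see [20]).

**Lemma 8.** *For every $\delta>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb E\,(\pi_g\otimes\pi_g)\{(\sigma,\rho):|\sigma\cdot\rho|>\delta n\}\le\mathrm e^{-cn}.$$

*Proof.* For $0\le s\le s_1:=1+t^2/M^2$, let $X^1,X^2$ be jointly Gaussian copies of $X$ with diagonal cross-covariance $\mathbb EX^1_eX^2_e=sw_e^2$. They exist because $\alpha_e\ge t$. Let $\nu_s$ denote expectation when $\sigma,\tilde\sigma$ are Gibbs samples for $X^1$, and $\rho,\tilde\rho$ are Gibbs samples for $X^2$. The lemma concerns $\nu_1$.

Let $S$ be the symmetric matrix with entries $w_e^2/\Delta$ on the edges and zeros elsewhere. Put $T:=(S^2)^{1/2}+\mathbf 1\mathbf 1'/n$. Then $\|T\|=O(1)$ and $\operatorname{tr}T\le\sqrt n\|S\|_F+1=o(n)$. The function $q(\sigma,\rho):=(\sigma\circ\rho)'T(\sigma\circ\rho)$ satisfies
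$$q\ge\frac{(\sigma\cdot\rho)^2}n,\qquad q\ge\frac2\Delta\Big|\sum_ew_e^2\hat\sigma_e\hat\rho_e\Big|.$$
For $\lambda\ge0$, Gaussian interpolation gives
$$\partial_s\nu_s(\mathrm e^{\lambda q})=\frac{\beta^2}\Delta\,\nu_s\Big(\mathrm e^{\lambda q(\sigma,\rho)}\sum_{uv\in E}w_{uv}^2(\sigma_u\sigma_v-\tilde\sigma_u\tilde\sigma_v)(\rho_u\rho_v-\tilde\rho_u\tilde\rho_v)\Big).$$
Expanding the product gives four terms. Each is at most $\frac{\beta^2}2\nu_s(\tilde q\,\mathrm e^{\lambda q})$, where $\tilde q$ is the value of $q$ on one of the four pairs of samples. The pair $(q,\tilde q)$ is exchangeable, and $(q-\tilde q)(\mathrm e^{\lambda q}-\mathrm e^{\lambda\tilde q})\ge0$. Hence
$$\partial_s\nu_s(\mathrm e^{\lambda q})\le2\beta^2\,\partial_\lambda\nu_s(\mathrm e^{\lambda q}).$$

Fix a constant $\lambda\in(0,1)$ with $8\lambda\|T\|\le1$, and put $s_0:=\lambda/(2\beta^2)<1$. Then $\nu_s(\mathrm e^{(2\lambda-2\beta^2s)q})$ is nonincreasing on $[0,s_0]$. Under $\nu_0$, the vector $\sigma\circ\rho$ is uniform on $\{\pm1\}^V$, by the sign symmetry of $X$. Uniform signs are subgaussian, so
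$$\nu_{s_0}(\mathrm e^{\lambda q})\le\nu_0(\mathrm e^{2\lambda q})\le\det(I-4\lambda T)^{-1/2}\le\mathrm e^{4\lambda\operatorname{tr}T}=\mathrm e^{o(n)}.$$
Thus $\varphi(s):=\nu_s((\sigma\cdot\rho/n)^{2k})$ satisfies $\varphi(s_0)\le(k/\lambda n)^k\mathrm e^{o(n)}$ for every integer $k\ge1$.

Now $\varphi(s)=\mathbb E\,\psi(X^1)\cdot\psi(X^2)$, where $\psi(X):=\langle(\sigma/\sqrt n)^{\otimes2k}\rangle_X$. Expanding $\psi$ in Hermite polynomials shows that $\varphi$ is a power series on $[0,s_1]$ with nonnegative coefficients. Define $\eta\in(0,1)$ by $s_0^\eta s_1^{1-\eta}=1$. Hölder's inequality gives $\varphi(1)\le\varphi(s_0)^\eta\varphi(s_1)^{1-\eta}\le\varphi(s_0)^\eta$. The probability in the lemma is therefore at most
$$\big(\delta^{-2}(k/\lambda n)^\eta\big)^k\mathrm e^{o(n)}.$$
Take $k=\lfloor c'n\rfloor$ with $c'>0$ a sufficiently small constant. ∎

**Lemma 9.** *For every $\delta\in(0,1)$ there is $\kappa>0$ such that the following holds for large $n$. Let $\mathcal W$ be a set of at most $\mathrm e^{\kappa n}$ matrices, depending only on $g$, each with $\|W\|\le1$ and $\|W\|_F^2\le\kappa n$. Then*
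$$\mathbb E\max_{W\in\mathcal W}|W\sigma|\le6\delta\sqrt n .$$

*Proof.* For a unit vector $a$, let $H_a:=\{\sigma:a\cdot\sigma\ge2\delta\sqrt n\}$. Two independent samples from $\pi_g$ conditioned on $H_a$ have mean inner product at least $4\delta^2n$. Their inner product therefore exceeds $\delta^2n$ with probability at least $3\delta^2$. Hence
$$3\delta^2\pi_g(H_a)^2\le(\pi_g\otimes\pi_g)\{\sigma\cdot\rho>\delta^2n\}.$$
By Lemma 8, $\mathbb E\sup_a\pi_g(H_a)\le\mathrm e^{-cn}$ for some $c>0$ and all large $n$.

Each $W$ has at most $\kappa n/\delta^2$ singular values above $\delta$. The unit sphere in the span of the corresponding right singular vectors has a $\frac12$-net of size at most $5^{\kappa n/\delta^2}$. If $\sigma\notin H_a$ for all $a$ in this net, then $|W\sigma|\le5\delta\sqrt n$. For small $\kappa$, a union bound shows that this holds for all $W$ with probability $1-o(1)$. In any case $|W\sigma|\le\sqrt n$. ∎

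We apply Lemma 9 twice. The first application uses our choice of $\alpha$.

**Lemma 10.** $\mathbb E|Y-\bar Y|^2=o(m)$.

*Proof.* Let $Z:=\mathbb E[\hat\sigma\mid g]$, and let $W$ be the symmetric matrix with entries $Z_e/\Delta_{\max}$ on the edges. Then $\|W\|\le1$, $\|W\|_F^2\le n/\Delta$, and $|Z|^2=\frac12\Delta_{\max}\mathbb E[\sigma'W\sigma\mid g]$. Lemma 9 gives
$$\mathbb E|Z|^2=o(m).\tag{5}$$

Fix an integer $r\ge1$. The polytope $\mathscr C(G)$ is closed under entrywise products, so $Y\in\mathscr C(G)$. By random sampling, some average $Y^*$ of $r$ vertices of $\mathscr C(G)$ has $|Y^*-Y|^2\le m/r$. Choose $Y^*$ as a function of $g$, and put
$$k:=\tfrac12\alpha\circ(\bar Y-Y^*),\qquad k_0:=\tfrac12\alpha\circ(\bar Y-Y).$$

Talagrand's transportation inequality [18] states that a law with relative entropy $H$ with respect to the standard Gaussian can be coupled to it with mean squared distance at most $2H$. Apply this to the law of $g$ given $k$. As $k$ takes at most $2^{rn}$ values, we obtain a standard Gaussian $\tilde g$, independent of $k$, with $\mathbb E|g-\tilde g|^2\le2rn$. We take $\xi$ independent of $(g,\tilde g)$.

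Compare $F(w\circ\tilde g+(\alpha+k)\circ\xi)$ with the tangent plane of $F$ at $X$, and take expectations. By (3),
$$\mathbb E\,\Phi(\alpha+k)\ge\Phi(\alpha)+\beta\,\mathbb E\big[(\alpha\circ(\mathbf 1-Y))\cdot k\big]+\sqrt\Delta\,\mathbb E\big[(w\circ Z)\cdot(\tilde g-g)\big].$$
The last term is $o(m)$ by (5) and Cauchy–Schwarz. Comparison with (4) yields
$$\mathbb E|k_0|^2-\mathbb E|k-k_0|^2=\mathbb E\big[2k_0\cdot k-|k|^2\big]\le o(m).$$
Since $t\le\alpha_e\le2t$, we get $\mathbb E|Y-\bar Y|^2\le4m/r+o(m)$. Finally, $r$ is arbitrary. ∎

The second application is where the codegrees enter.

**Lemma 11.** *For each vertex $v$, let $B^v$ be an $n\times n$ matrix depending only on $g$, supported on $N(v)\times N(v)$, with zero diagonal and $\|B^v\|\le1$. Then*
$$\mathbb E\max_{\rho\in\{\pm1\}^V}\sum_v|\sigma'B^v\rho|=o(m).$$

*Proof.* Fix $\delta$, take $\kappa$ from Lemma 9, and fix an integer $L>1/\kappa$. Color the vertices independently and uniformly with $L$ colors. The event that some color occurs more than $2\Delta_{\max}/L$ times in $N(u)$ has probability at most $L\mathrm e^{-\Delta_{\max}/(3L)}$. It is independent of all but $\Delta_{\max}^2$ other such events. By the Lovász local lemma, for large $\Delta$ some coloring avoids them all. Subdividing its classes, we partition $V$ into at most $2L$ sets $U$ with
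$$|U|\le\lceil n/L\rceil,\qquad|N(u)\cap U|\le2\Delta_{\max}/L\quad(u\in V).$$

For one such $U$ and $\epsilon\in\{\pm1\}^U$, let $W_\epsilon:=\sum_{v\in U}\epsilon_vB^v$. For all vectors $a,b$,
$$|a'W_\epsilon b|\le\sum_{v\in U}|a_{N(v)}|\,|b_{N(v)}|\le\frac{2\Delta_{\max}}L|a|\,|b|.$$
The diagonal of $W_\epsilon$ vanishes, and each other entry is a sum of $o(\Delta)$ terms. So
$$\|W_\epsilon\|_F^2\le o(\Delta)\sum_v\|B^v\|_F^2=o(n\Delta^2).$$
Lemma 9 thus applies to the matrices $LW_\epsilon'/(2\Delta_{\max})$. For every $\rho$,
$$\sum_{v\in U}|\sigma'B^v\rho|\le\sqrt n\max_\epsilon|W_\epsilon'\sigma|.$$
Summing over $U$ bounds the expectation in the lemma by $24\delta n\Delta_{\max}$, and $\delta$ is arbitrary. ∎

We can now show that a nonlinear function of $g$, used as an objective, does essentially at least as well as its linear part.

**Theorem 12.** *Let $G$ be locally sparse and $M\ge1$ fixed. Let $J:\mathbb R^E\to\mathbb R^E$ be $M$-Lipschitz, with $J(\hat\sigma\circ a)=\hat\sigma\circ J(a)$ for all $\sigma$ and $a$. Put $w_e:=\mathbb E[g_eJ_e(g)]$. Then*
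$$\mathbb E\,h(J(g))\ge\Gamma(w)-o(m).$$

*Proof.* We have $w_e=\mathbb E\,\partial_eJ_e(g)\in[-M,M]$. Fix $\beta$ and $t$, construct $X$ as above, and put $z:=\nabla F(X)\in K$. We will prove that
$$\mathbb E\,J(g)\cdot z=\mathbb E\,(w\circ g)\cdot z+o(m).\tag{6}$$
This suffices. Indeed, $X\cdot z\ge F(X)-F(0)\ge h(X)-2m/\beta$, and $\mathbb Eh(X)\ge\Gamma(w)$ by Jensen's inequality. Also $\mathbb E(\alpha\circ\xi)\cdot z\le\Gamma(\alpha)\le4tm$. So (6) gives
$$\mathbb Eh(J(g))\ge\Gamma(w)-2m/\beta-4tm-o(m),$$
where $1/\beta$ and $t$ are arbitrarily small constants.

*Step 1: one vertex at a time.* Let $J_v$, $z_v$ and $x$ be the restrictions of $J(g)$, $z$ and $g$ to the edges at $v$. Then $J(g)\cdot z=\frac12\sum_vJ_v\cdot z_v$. Let $\mathcal F_v$ be generated by $\xi$ and the other coordinates of $g$. By the symmetry of $J$ under a sign change at $v$, the map $x\mapsto J_v$ is odd. Hence $\mathbb E[J_v\mid\mathcal F_v]=0$.

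Let $x^s:=sx+\sqrt{1-s^2}\,\tilde x$, with $\tilde x$ an independent copy of $x$. For Lipschitz $\varphi$ and $\psi$, the Gaussian covariance identity reads
$$\operatorname{Cov}(\varphi(x),\psi(x))=\int_0^1\mathbb E\,\nabla\varphi(x)\cdot\nabla\psi(x^s)\,ds.$$
Let $\langle\cdot\rangle_{v,s}$ be the Gibbs average after $x$ is replaced by $x^s$ in $X$. For $u,u'\in N(v)$, put $B^v_{uu'}:=w_{vu'}\,\partial_{vu'}J_{vu}(g)$, and let the other entries of $B^v$ be zero. Then $\|B^v\|\le M^2$. Applying the identity given $\mathcal F_v$, and using (2), we get
$$\mathbb E\,J_v\cdot z_v=\beta\int_0^1\mathbb E\big\langle\sigma'B^v\sigma-\sigma_v\rho_v\,\sigma'B^v\rho\big\rangle_{v,s}\,ds.\tag{7}$$

*Step 2: changing the Gibbs measure.* Let $\langle\cdot\rangle_v$ be the Gibbs average after $x$ is replaced by $0$. This measure is determined by $\mathcal F_v$. Relative to it, the measure $\langle\cdot\rangle_{v,s}$ has density $L_s:=\mathrm e^{\ell_s}/\langle\mathrm e^{\ell_s}\rangle_v$, where
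$$\ell_s(\sigma):=\frac\beta{\sqrt\Delta}\sum_{e\ni v}w_ex^s_e\hat\sigma_e.$$
For fixed $\sigma$, this is a centered normal of variance $O(1)$, independent of $\mathcal F_v$. For each fixed integer $j$, positive or negative, Cauchy–Schwarz and Jensen give
$$\mathbb E\langle L_s^j\rangle_v\le\big(\mathbb E\langle\mathrm e^{2j\ell_s}\rangle_v\,\mathbb E\langle\mathrm e^{-2j\ell_s}\rangle_v\big)^{1/2}=O(1).$$
Note that $\langle\cdot\rangle_{v,1}=\langle\cdot\rangle_X$. By Cauchy–Schwarz again, every function $\varphi(g,\sigma,\rho)$ satisfies, uniformly in $v$ and $s$,
$$\big(\mathbb E\langle|\varphi|\rangle_{v,s}\big)^2\le O(1)\min\big\{\mathbb E\langle\varphi^2\rangle_v,\ \mathbb E\langle\varphi^2\rangle_X\big\}.\tag{8}$$

*Step 3: the off-diagonal entries.* Let $\varphi_v$ be the contribution of the off-diagonal entries of $B^v$ to the expression inside the brackets in (7). Then $|\varphi_v|=O(\Delta)$, and $\sum_v\mathbb E\langle|\varphi_v|\rangle_X=o(m)$ by Lemma 11. By (8),
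$$\sum_v\mathbb E\langle|\varphi_v|\rangle_{v,s}\le O(1)\Big(n\Delta\sum_v\mathbb E\langle|\varphi_v|\rangle_X\Big)^{1/2}=o(m).$$

*Step 4: the diagonal entries.* For fixed $\sigma,\rho$ and given $\mathcal F_v$, these contribute $\operatorname{div}H(x)$, where
$$H_e(x):=(1-\hat\sigma_e\hat\rho_e)\,w_eJ_e(g)\qquad(e\ni v).$$
The map $H$ is odd and $O(1)$-Lipschitz. Integration by parts and the Gaussian Poincaré inequality give, with expectations over $x$,
$$\mathbb E(x\cdot H-\operatorname{div}H)^2=\mathbb E|H|^2+\mathbb E\operatorname{tr}\big((\nabla H)^2\big)=O(\Delta),\qquad\operatorname{Var}(x\cdot H)=O(\Delta).$$
So $\operatorname{Var}(\operatorname{div}H)=O(\Delta)$. Under $\langle\cdot\rangle_v$ the samples are independent of $x$. By (8), replacing each $B^v_{uu}$ by $b_{vu}:=\mathbb E[B^v_{uu}\mid\mathcal F_v]$ therefore changes (7) by $O(\sqrt\Delta)$. The total change over all $v$ is $o(m)$.

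After these replacements the integrand does not depend on $s$, because $x^s$ and $x$ have the same law given $\mathcal F_v$. As $b_{vu}$ is a function of $g$ alone, we conclude that
$$\mathbb E\,J(g)\cdot z=\frac\beta2\sum_v\sum_{u\in N(v)}\mathbb E\big[b_{vu}(1-Y_{vu})\big]+o(m).$$
Here $|b_{vu}|\le M^2$ and $\mathbb Eb_{vu}=w_{vu}^2$. By Lemma 10, the right side is $\beta\sum_ew_e^2(1-\bar Y_e)+o(m)$. Together with (3), this proves (6). ∎

## 4. Locally sparse graphs

A body can be close to a typical Gaussian point and still have tiny volume. Lemma 4 rules this out for the bodies that concern us.

**Lemma 13.** *Let $K'\supset K$ be a convex body, and let $c\in(0,\infty)^E$ satisfy $\mathbb E\operatorname{dist}(c\circ g,K')^2=o(m)$. Then*
$$\operatorname{vol}(K')\ge\mathrm e^{-o(m)}\prod_e\sqrt{2\pi\mathrm e}\;c_e .$$

*Proof.* Fix $\varepsilon\in(0,1/16)$. Apply Lemma 4 with $r_v^2=r^2k_v/\Delta_{\max}$, and put $s:=\frac2\pi\sqrt{\Delta/\Delta_{\max}}\,\arcsin r$. The vector $\sqrt\Delta Z\in K$ has mean squared norm at most $s^2m$. Stirling's formula gives
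$$\prod_v\omega_{k_v}k_v^{k_v/2}=(2\pi\mathrm e)^{m/2}\mathrm e^{-O(n\log\Delta)}.$$
By the density bound in Lemma 4, the relative entropy of $\sqrt\Delta Z$ with respect to $s\xi$ is at most
$$m\log\frac{\arcsin r}{r\sqrt{1-r^2}}+o(m).$$
Every law supported on $K$ has relative entropy at least $-\log\mathbb P(s\xi\in K)$. So, for a small constant $r$ and large $n$, we have $\mathbb P(s\xi\in K)\ge\mathrm e^{-\varepsilon m}$, with $s$ bounded away from zero.

Let $J$ be $c\circ g$ minus its nearest point in $K'$. If $J+\varepsilon s\xi\in\varepsilon K$, then $c\circ g+\varepsilon s\xi\in(1+\varepsilon)K'$. For any set $A$ and vector $a$, Cauchy–Schwarz gives $\mathbb P(\xi+a\in A)\ge\mathbb P(\xi\in A)^2\mathrm e^{-|a|^2}$. With Jensen's inequality, this yields for large $n$
$$\mathbb P\big(c\circ g+\varepsilon s\xi\in(1+\varepsilon)K'\big)\ge\exp\Big(-2\varepsilon m-\frac{\mathbb E|J|^2}{\varepsilon^2s^2}\Big)\ge\mathrm e^{-3\varepsilon m}.$$

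The vector $c\circ g+\varepsilon s\xi$ has independent normal coordinates with standard deviations at least $c_e$. We have the chi-square bound $\mathbb P(|g|^2\le(1-4\sqrt\varepsilon)m)\le\mathrm e^{-4\varepsilon m}$. So, outside an event of probability $\mathrm e^{-4\varepsilon m}$, the density at this vector is at most $\mathrm e^{2\sqrt\varepsilon m}/\prod_e\sqrt{2\pi\mathrm e}\,c_e$. Therefore
$$(1+\varepsilon)^m\operatorname{vol}(K')\ge\big(\mathrm e^{-3\varepsilon m}-\mathrm e^{-4\varepsilon m}\big)\mathrm e^{-2\sqrt\varepsilon m}\prod_e\sqrt{2\pi\mathrm e}\;c_e,$$
and $\varepsilon$ is arbitrary. ∎

**Lemma 14.** *Let $M\ge1$ be fixed and $c\in(0,M]^E$. Suppose that $c\cdot w\le\Gamma(w)+o(m)$, uniformly for $w\in[0,M]^E$. Then*
$$\operatorname{vol}(K)\ge\mathrm e^{-o(m)}\prod_e\sqrt{2\pi\mathrm e}\;c_e .$$

*Proof.* Let $\Pi$ be the nearest-point map onto $K$, and let $J(g):=c\circ g-\Pi(c\circ g)$. The map $I-\Pi$ is $1$-Lipschitz and monotone. Hence $J$ is $M$-Lipschitz, and $w_e:=\mathbb E[g_eJ_e]=\mathbb E\,\partial_eJ_e$ lies in $[0,M]$. Since $\hat\sigma\circ K=K$ for every $\sigma$, Theorem 12 applies to $J$.

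The objective $J$ is maximized over $K$ at $\Pi(c\circ g)$, so $h(J)=J\cdot(c\circ g)-|J|^2$. Thus
$$\mathbb E|J|^2=c\cdot w-\mathbb Eh(J)\le c\cdot w-\Gamma(w)+o(m)\le o(m).$$
Now apply Lemma 13. ∎

Define the smallest ground-state energy per edge over all volume-preserving weightings:
$$\Lambda(G):=\min\Big\{\frac1m\,\mathbb E\max_\sigma\sum_{uv\in E}w_{uv}g_{uv}\sigma_u\sigma_v\ :\ w>0,\ \prod_ew_e=1\Big\}.$$
The minimum is attained because the objective is a norm. Lemmas 3 and 14 now give our main result.

**Theorem 15.** *For every locally sparse sequence of graphs,*
$$\operatorname{vol}(\mathscr C(G))^{1/m}\sim\sqrt{2\pi\mathrm e}\;\Lambda(G)\qquad\text{and}\qquad\operatorname{vr}(\mathscr P(G))\sim\frac{\sqrt{2\pi\mathrm e}}4\,\Lambda(G).$$

*Proof.* Let $w^*$ be a minimizer, and put $\lambda:=\Gamma(w^*)/m=\sqrt\Delta\,\Lambda(G)$. Lemma 3, applied to $w^*\circ K$, gives $\operatorname{vol}(K)^{1/m}\le\sqrt{2\pi\mathrm e}\,\lambda$.

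The convex sets $\{w:\Gamma(w)<\lambda m\}$ and $\{w>0:\prod_ew_e\ge1\}$ are disjoint. A separating hyperplane must be tangent to the second set at $w^*$, so it is $\sum_ew_e/w_e^*=m$. Hence $c_e:=\lambda/w_e^*$ satisfies $c\cdot w\le\Gamma(w)$ for all $w$, and $\prod_ec_e=\lambda^m$. In particular, $\sum_ec_e\le\Gamma(\mathbf 1)\le2m$.

Replacing each $c_e$ by $\min\{c_e,M\}$ lowers $\sum_e\log c_e$ by at most $\sum_ec_e/M\le2m/M$. Lemma 14 therefore gives
$$\operatorname{vol}(K)^{1/m}\ge(1-o(1))\,\mathrm e^{-2/M}\sqrt{2\pi\mathrm e}\,\lambda$$
for every fixed $M$. This proves the first formula.

By Corollary 2, $\operatorname{vol}(\mathscr P(G))=4^{-m}\mathrm e^{o(m)}\operatorname{vol}(\mathscr C(G))$. Its logarithm is $O(m\log\Delta)$ by Lemma 5. So its $m$-th and $d$-th roots differ by a factor $\mathrm e^{O((\log\Delta)/\Delta)}$, which tends to one. ∎

**Corollary 16.** *For every locally sparse sequence of edge-transitive graphs,*
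$$\operatorname{vr}(\mathscr P(G))\sim\frac{\sqrt{2\pi\mathrm e}}{4m}\,\mathbb E\max_\sigma\sum_{uv\in E}g_{uv}\sigma_u\sigma_v .$$

*Proof.* Averaging $w$ over the automorphisms does not increase $\Gamma(w)$ and does not decrease $\prod_ew_e$. So $w=\mathbf 1$ is a minimizer. ∎

Speakman, Yu and Lee [17, §2.3] expressed the hope that the bodies met in relaxations are round enough for volume to serve as a proxy for mean width. For the cut polytopes in Corollary 16 the proxy is asymptotically exact: Urysohn's inequality holds with ratio tending to one.

Examples are hypercubes and the tori $(\mathbb Z/L\mathbb Z)^k$ with $k\to\infty$. For tori, the normalized ground-state energy has recently been shown to converge to the Sherrington–Kirkpatrick value (see [14] and the work credited there). So they have the same constant for $\mathscr P(G)$ as the graphs of the next section.

## 5. Expanders

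For a vector $B$ indexed by all pairs of vertices, let $\|B\|_\square:=\max_{z\in\mathscr C(K_n)}|B\cdot z|$. Put $\bar p:=m/\binom n2$. We call a sequence of graphs *quasirandom* if
$$\|\mathbf 1_E-\bar p\mathbf 1\|_\square=o(m).$$
Equivalently, every cut $(U,V\setminus U)$ has $\bar p\,|U|\,|V\setminus U|+o(m)$ edges. By the expander mixing lemma, this holds for regular graphs whose nontrivial eigenvalues are $o(\Delta)$ in absolute value.

For $a\in[-1,1]^V$, the vector $(a_ua_v)_{u<v}$ lies in $\mathscr C(K_n)$. By polarization, quasirandomness thus implies, uniformly in such $a$,
$$\sum_v\Big|\sum_{u\in N(v)}a_u-\frac\Delta n\sum_ua_u\Big|=o(m).\tag{9}$$

We extend $h$, $F$ and $\Gamma$ to vectors indexed by all pairs, keeping the same $\Delta$. The next lemma is the interpolation method of [9].

**Lemma 17.** *Let $\Omega$ be a set of $\mathrm e^{O(n)}$ pairs $(z,r)$, with $z\in\pm\mathscr C(K_n)$ and $r\in\mathbb R$. For a nonnegative vector $a$ indexed by pairs of vertices, let*
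$$\Psi(a):=\mathbb E\max_{(z,r)\in\Omega}\big(\sqrt\Delta\,(\sqrt a\circ g)\cdot z+r\big).$$
*If $\|a-\tilde a\|_\square=o(m)$, then $\Psi(a)-\Psi(\tilde a)=o(m)$.*

*Proof.* Replace the maximum by $\frac\Delta\beta\log\sum\exp(\frac\beta\Delta\,\cdot\,)$, with error $O(m/\beta)$. The derivative of the resulting expectation in $a_e$ is $\frac\beta2\mathbb E\langle z_e^2-z_e\tilde z_e\rangle$, where $z,\tilde z$ are independent Gibbs samples. Both $z\circ z$ and $z\circ\tilde z$ lie in $\pm\mathscr C(K_n)$. Hence $|\Psi(a)-\Psi(\tilde a)|\le\beta\|a-\tilde a\|_\square+O(m/\beta)$ for every $\beta$. ∎

**Lemma 18.** *If $G$ is quasirandom and locally sparse, then $\operatorname{vol}(\sqrt\Delta\,\mathscr C(G))^{1/m}\to2\mathsf P_*\sqrt{2\pi\mathrm e}$.*

*Proof.* Let $\theta:=\Gamma(\sqrt{\bar p}\,\mathbf 1)/m$. By the definition of $\mathsf P_*$, we have $\theta\to2\mathsf P_*$. Lemma 17 gives $\Gamma(\mathbf 1_E)=\theta m+o(m)$, and Lemma 3 gives the upper bound.

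For the lower bound, fix $\beta$, and let $w^*\in\mathbb R^E$ minimize
$$\Theta(w):=\mathbb E\,F(w\circ g)+\frac{|w|^2}{2\beta}-\theta\sum_{e\in E}w_e.$$
For all pairs, put $Y_{uv}:=\mathbb E\langle\sigma_u\sigma_v\rangle^2_{w^*\circ g}$, so that $Y\in\mathscr C(K_n)$. Stationarity shows that $w^*$ is the restriction to $E$ of the vector
$$b_{uv}:=\frac\theta{\beta^{-1}+\beta(1-Y_{uv})}.$$
Expanding in a geometric series in $Y$ shows that $b\in\theta\beta\,\mathscr C(K_n)$. Quasirandomness now gives
$$\|(\mathbf 1_E-\bar p\mathbf 1)\circ b\circ b\|_\square=o(m),\qquad(\mathbf 1_E-\bar p\mathbf 1)\cdot b=o(m).$$
Using Lemma 17, and then averaging $b$ over all permutations of $V$, we get
$$\Gamma(w^*)\ge\Gamma(\sqrt{\bar p}\,b)-o(m)\ge\theta\bar p\sum_{u<v}b_{uv}-o(m)=\theta\sum_{e\in E}w^*_e-o(m).$$
So $\min\Theta\ge-o(m)$. By (2), every $w\in\mathbb R^E$ therefore satisfies
$$\theta\sum_ew_e\le\Gamma(w)+\frac{2m}\beta+\frac{|w|^2}{2\beta}+o(m).$$
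As $\beta$ is arbitrary, Lemma 14 applies with $c=\theta\mathbf 1$. ∎

For the elliptope, we borrow the truncation from a standard proof of Grothendieck's inequality, and the resolvent identities from a standard proof of the semicircle law.

**Lemma 19.** *If $G$ is quasirandom and locally sparse, then $\operatorname{vol}(\sqrt\Delta\,\mathscr E(G))^{1/m}\to2\sqrt{2\pi\mathrm e}$.*

*Proof.* Let $A$ be the symmetric matrix with entries $g_e/\sqrt\Delta$ on the edges and zeros elsewhere.

*Upper bound.* Let $\chi$ be the maximum of $|\operatorname{tr}AZ|$ over all $Z\succeq0$ with diagonal entries at most one. By Lemma 3, it suffices to show that $\mathbb E\chi\le(2+o(1))n$.

Fix $\delta\in(0,1/4)$. Given $A$, let $x$ be a centered Gaussian vector whose covariance matrix attains $\chi$. Round its entries toward zero into a finite set $T$ that depends only on $\delta$, so that the result $\bar x$ has $\mathbb E(x_v-\bar x_v)^2\le\delta^2$. The entries of $(x-\bar x)/\delta$ and $(x+\bar x)/2$ have second moments at most one. By polarization, $|\mathbb E(x-\bar x)'A(x+\bar x)|\le4\delta\chi$. Consequently,
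$$(1-4\delta)\chi\le2n+\max_{a\in T^V}\big(|a'Aa|-2|a|^2\big).$$
Rescale $T$ into $[-1,1]$ and apply Lemma 17. The expectation of the last maximum changes by $o(n)$ when $A$ is replaced by a symmetric Gaussian matrix with zero diagonal and off-diagonal variances $1/(n-1)$. The norm of that matrix tends to $2$ in mean. So the expectation is $o(n)$, and $\delta$ is arbitrary.

*Lower bound.* Fix $\zeta\in\mathbb C$ near $2$ with $\operatorname{Im}\zeta>0$. Let $R:=(A-\zeta I)^{-1}$, and let $R^v$ be the same resolvent with $v$ deleted. Let $a_v$ be column $v$ of $A$, without its diagonal entry. The resolvents have norm $O(1)$, and $R^v$ is independent of $a_v$. The Schur complement formulas show that $R^v$ differs from the corresponding submatrix of $R$ by a matrix of rank at most one, and that
$$R_{vv}=-\frac1{\zeta+a_v'R^va_v},\qquad R_{uv}=-R_{vv}(R^va_v)_u\quad(u\ne v).\tag{10}$$

Thus $a_v'R^va_v=\Delta^{-1}\sum_{u\in N(v)}R_{uu}+O(\Delta^{-1/2})$ in $L^2$. By (9), this equals $s_n+o(1)$, where $s_n:=\frac1n\operatorname{tr}R$ and errors are averaged over $g$ and $v$. By (10), $R_{vv}=-1/(\zeta+s_n)+o(1)$, and so $s_n^2+\zeta s_n+1=o(1)$. Since $\operatorname{Im}s_n>0$, both $s_n$ and $R_{vv}$ converge in this sense to the root $s$ of $s^2+\zeta s+1=0$ in the upper half-plane. The same holds for $R^v_{uu}$, averaged over the edges $uv$.

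Let $O^v$ be the off-diagonal part of $R^v$ on $N(v)\times N(v)$. By the codegree bound,
$$\sum_v\mathbb E|O^va_v|^2=\frac1\Delta\sum_v\mathbb E\|O^v\|_F^2\le\frac{o(\Delta)\,\mathbb E\|R\|_F^2+O(n)}\Delta=o(n).$$
The diagonal entries of the resolvents are bounded, so (10) and Cauchy–Schwarz give $\mathbb E\sum_{e\in E}|R_e+s^2A_e|^2=o(n)$.

The matrix $Z:=\operatorname{Im}R/\operatorname{Im}s$ is positive semidefinite. Its diagonal entries are bounded and tend to one on average. With $c:=-2\operatorname{Re}s$, it satisfies
$$\mathbb E\sum_{e\in E}(Z_e-cA_e)^2=o(n).$$
Divide row and column $v$ by $\max\{1,Z_{vv}\}^{1/2}$ for each $v$, and then raise the diagonal to one. This preserves the last estimate, again by Cauchy–Schwarz. Hence $\mathbb E\operatorname{dist}(cg,\sqrt\Delta\,\mathscr E(G))^2=o(m)$. Apply Lemma 13, and then let $\zeta\to2$, so that $s\to-1$ and $c\to2$. ∎

With the help of §2, we can drop the bound on the maximum degree.

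**Theorem 20.** *For every quasirandom sequence of graphs with $\Delta\to\infty$ and maximum codegree $o(\Delta)$,*
$$\operatorname{vr}(\mathscr P(G))\sqrt{D(G)}\to\mathsf P_*\sqrt{\frac{\pi\mathrm e}2}\approx1.577,\qquad\operatorname{vr}(\mathscr S(G))\sqrt{D(G)}\to\sqrt{\frac{\pi\mathrm e}2}\approx2.066,$$
*and $\operatorname{vr}(\mathscr Q(G))\to1/2$.*

*Proof.* By (9), $\sum_v|\deg v-\Delta|=o(m)$. Call a vertex *heavy* if its degree exceeds $2\Delta$. For $i=0,1,2$, let $G_i=(V,E_i)$ consist of the edges with exactly $i$ heavy ends. Then $|E_1|+|E_2|=o(m)$, and $G_0$ is quasirandom and locally sparse.

The polytope $\mathscr C(G)$ lies in the product of its three projections $\mathscr C(G_i)$. It also contains $\mathscr C(G_0)\times\{0\}\times\mathscr C(G_2)$, as we see by flipping all heavy signs together with probability one half. The same two statements hold for $\mathscr E$, using block-diagonal matrices. By Lemma 1, Lemma 5 and (1), for $\mathscr X\in\{\mathscr C,\mathscr E\}$,
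$$\operatorname{vol}(\mathscr X(G))=\mathrm e^{o(m)}\operatorname{vol}(\mathscr X(G_0))\prod_{e\notin E_0}\mu_e^{-1/2}.$$
Since $x|\log x|\le2|x-1|$ on $[0,2]$, we also have
$$\sum_{e\in E_0}|\log(\mu_e/\Delta)|\le2\sum_v|\deg v-\Delta|=o(m).$$
Apply Lemmas 18 and 19 to $G_0$. All three limits then follow from Corollary 2. ∎

Theorem 20 covers, for instance, nonbipartite Ramanujan graphs of growing degree without $4$-cycles. The codegree hypothesis cannot simply be omitted. For $K_n$, the volume of the elliptope [1, Theorem 4.1] makes the second limit $\sqrt{2\pi}\,\mathrm e^{1/4}/4\approx0.805$.

**Corollary 21.** *Let $G=G(n,p)$, with $np\to\infty$ and $p\to0$. Then, in probability,*
$$\sqrt{np}\;\operatorname{vr}(\mathscr P(G))\to\mathsf P_*\sqrt{\frac{\pi\mathrm e}2}\qquad\text{and}\qquad\frac{\operatorname{vr}(\mathscr P(G))}{\operatorname{vr}(\mathscr S(G))}\to\mathsf P_* .$$

*Proof.* All statements below hold with probability tending to one. Chernoff's bound and a union bound over the cuts give $\Delta\sim np$ and quasirandomness. For fixed $\varepsilon>0$, the probability that some codegree exceeds $\varepsilon np$ is at most $n^2(\mathrm ep/\varepsilon)^{\varepsilon np}$. This tends to zero, as we see by treating $p\le n^{-1/2}$ and $p>n^{-1/2}$ separately. So Theorem 20 applies.

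It remains to show that $D(G)\sim\Delta$. A variance computation gives $\sum_v(\deg v)^2\sim n\Delta^2$. By the inequality $x\log x\ge x-1$ and by Jensen's inequality,
$$-\sum_v|\deg v-\Delta|\le\sum_e\log\frac{\mu_e}\Delta\le m\log\frac{\sum_v(\deg v)^2}{n\Delta^2}.$$
Both bounds are $o(m)$, so $D(G)\sim\Delta^{m/d}\sim\Delta$. ∎

## 6. Future work

Our sharp results need $\Delta\to\infty$. For fixed degree, Theorem 6 leaves a constant factor undetermined. The ratio $\operatorname{vr}(\mathscr P(G))/\operatorname{vr}(\mathscr Q(G))$ tends to one on long cycles [13], and by Corollary 7 it stays away from one on regular graphs of large degree. It would be interesting to find the largest $\Delta$ for which it tends to one on all $\Delta$-regular graphs of growing girth.

Our proof also uses small codegrees in an essential way. For $G(n,p)$ with fixed $p\in(0,1)$, we have not determined the limit of $\sqrt{np}\,\operatorname{vr}(\mathscr P(G))$. Finally, Corollary 21 gives a concrete target for new formulations. Is there a tractable relaxation whose volume root on sparse random graphs is smaller than that of $\mathscr S(G)$ by a constant factor? No relaxation can improve on $\mathscr S(G)$ by more than the factor $1/\mathsf P_*\approx1.31$ in the limit.
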